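# Submodular Maximization with a Fixed Number of Hidden Knapsack Constraints and One Feasibility Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for submodular maximization under knapsack constraints normally read the cost of every element. We study what happens when the costs are hidden. There are $d$ knapsack constraints, and a single oracle reports whether a set satisfies all of them, without naming a violated one. We prove that, for every fixed $d$ and $\varepsilon>0$, any polynomial-time $\alpha$-approximation for known costs yields a randomized polynomial-time $(\alpha-\varepsilon)$-approximation for hidden costs. This holds for non-negative submodular functions with any monotonicity ratio. We obtain an approximation scheme for $d$-dimensional knapsack, the ratio $1-1/e-\varepsilon$ for monotone objectives, and the optimal ratio up to $\varepsilon$ for non-monotone objectives. The degree of the polynomial depends on $d$ and $\varepsilon$, and we show that both dependences are necessary. In particular, no polynomial number of queries attains exactly $1-1/e$ for monotone objectives with hidden costs.

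## 1 INTRODUCTION

Submodular maximization under resource limits arises in recommendation, summarization and marketing. Each limit is usually modeled as a knapsack constraint with a known cost for every element. Often, however, one can only try a selection and see whether it works. A job may fail without revealing which resource ran out. In this paper, we study submodular maximization when this one bit is the only access to the constraints.

With known costs and a fixed number of knapsacks, the problem is well understood. Linear objectives admit an approximation scheme (Frieze and Clarke, 1984). For monotone submodular objectives, the ratio $1-1/e-\varepsilon$ is achievable (Kulik et al., 2013) and $1-1/e$ cannot be beaten (Nemhauser and Wolsey, 1978). For non-monotone objectives, Chen et al. (2026) identified the optimal ratio as a constant $\chi$ between $0.464$ and $0.471$. The monotonicity ratio $m$ (Mualem and Feldman, 2022) interpolates between the last two cases.

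Cheng and Tang (2026) studied $m$-monotone objectives under a knapsack constraint and argued that heterogeneous costs make it harder than a cardinality constraint. Their argument plants an unobservable alignment between costs and elements, and its transcripts record only objective values. In the standard model the costs are part of the input, so the argument points to a different question: *how much approximability is lost if the costs really cannot be observed?* We answer this question without using their hardness theorem.

The closest earlier work is by Messana et al. (2024). They consider unknown knapsack constraints with a separate oracle for each one, give heuristics that learn surrogate costs, and prove that a deterministic $(1-\varepsilon)$-approximation needs $\Omega(n^{1/\varepsilon})$ queries for a linear objective. Oracle lower bounds for knapsack go back to Hausmann et al. (1981). A single halfspace with weights in $\{0,\dots,t\}$ can be learned exactly from $n^{O(t)}$ membership queries (Abasi et al., 2014), matching a lower bound of Abboud et al. (1999). For convex bodies, membership implies optimization (Grötschel et al., 1988), but that reduction queries fractional points.

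However, these techniques do not extend to several constraints behind one oracle. With separate oracles, each answer is a linear inequality on one cost vector. With a single oracle, a negative answer is a disjunction, and the costs consistent with the answers no longer form a convex set. Two constraints may also be tight on the same set. A test at that set then sees the larger of two costs, and can miss a solution whose elements complement each other.

**Our contributions.** We introduce two techniques. 1) *Random Ruler (RR):* a set that is infeasible despite low estimated costs must contain many light elements. Taken in random order, these elements measure all costs at a finer resolution. 2) *Tie Breaking (TB):* a constant number of elements, guessed once, can separate the tight constraints so that the oracle effectively reports on just one of them. Together they give the following reduction.

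**Theorem 1.1.** *Fix $d$, $m$ and $\varepsilon>0$. A polynomial-time $\alpha$-approximation for non-negative $m$-monotone submodular maximization under $d$ known knapsack constraints yields a randomized polynomial-time $(\alpha-\varepsilon)$-approximation that accesses the $d$ constraints only through one feasibility oracle.* (See Theorem 3.1.)

Thus, for every fixed $d$ and $m$, hiding the costs leaves the supremum of the achievable ratios unchanged. Table 1 lists the consequences.

| Objective | Ratio with $d$ hidden constraints |
|---|---|
| Linear | $1-\varepsilon$ |
| Monotone submodular | $1-1/e-\varepsilon$ |
| $m$-monotone submodular | $m(1-1/e)+(1-m)/e-\varepsilon$ |
| Non-negative submodular | $\chi-\varepsilon$ |

Table 1: Randomized polynomial-time guarantees for fixed $d$ and $\varepsilon$. Rows 1, 2 and 4 are optimal up to $\varepsilon$.

Hidden costs do have a price, which appears in the exponent of the running time.

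**Theorem 1.2.** *Fix an integer $\tau\ge2$. With $o(n^{\tau+1})$ feasibility queries and polynomially many value queries, the ratio for monotone objectives is at most $1-e^{-(1-1/\tau)}$ for one hidden constraint, and at most $1-e^{-1/2}$ for $4^\tau$ hidden constraints.* (See Theorem 3.2.)

## 2 PRELIMINARIES

Let $V$ be a ground set of size $n$, and let $f:2^V\to\mathbb R_{\ge0}$ be given by a value oracle. Write $f(j\mid S)=f(S\cup\{j\})-f(S)$. The function is *submodular* if $f(j\mid S)\ge f(j\mid T)$ whenever $S\subseteq T$ and $j\notin T$. It is *$m$-monotone* if $f(T)\ge mf(S)$ whenever $S\subseteq T$.

There are $d$ hidden cost functions $c_1,\dots,c_d:V\to\mathbb R_{\ge0}$, extended additively to sets. A *feasibility query* on $S$ returns whether $c_i(S)\le1$ for all $i\in[d]$. The algorithm knows $d$ and may query any set. Let OPT be a feasible set of maximum value. Approximation ratios of randomized algorithms refer to the expected value.

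A class of non-negative submodular functions is *closed* if, for each member $f$ and disjoint sets $H,U$, it contains the function $S\mapsto f(H\cup S)$ on $U$. The $m$-monotone functions form a closed class. So do the functions that are a non-negative constant plus a non-negative linear function.

## 3 THEORETICAL RESULTS

We first present the reduction, then instantiate it, and finally give the inapproximability results.

### 3.1 RR+TB Reduction

**Theorem 3.1.** *Fix $d$, $\varepsilon\in(0,1)$ and a closed class. Let $\mathcal A$ be a polynomial-time $\alpha$-approximation for this class under $d$ known knapsack constraints. Then there is a randomized $(\alpha-\varepsilon)$-approximation for the class under $d$ hidden constraints that runs in time $n^{O_{d,\varepsilon}(1)}$ and always returns a feasible set. It suffices that $\mathcal A$ has its guarantee when every cost is at most some fixed positive fraction of the budget.*

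The constants used below depend only on $d$, $\varepsilon$ and that fraction. They are listed in Appendix A.

The algorithm starts by enumerating a constant number of elements. This provides a seed set $H$, a ground set $U$, and a set $E$ of tie breakers disjoint from $U$. Define the residual costs $a_i=c_i/(1-c_i(H))$, with $0/0=0$ and $x/0=\infty$ for $x>0$. For the correct choice, every element of $U\cup E$ has all residual costs at most a small constant $\eta$. From now on, a set $S$ disjoint from $H$ is called feasible if $H\cup S$ passes the oracle, that is, if $a_i(S)\le1$ for all $i$.

Algorithm 1 maintains an estimate $w_i$ of each $a_i$, a resolution $\sigma_i$, and a set $L_i$ of elements left unmeasured.

**Algorithm 1** Trial$(H,U,E)$

1. Set $w_i\leftarrow0$, $\sigma_i\leftarrow\eta$ and $L_i\leftarrow\emptyset$ for all $i$.
2. Repeat $d\lceil\log_2(4n/(\kappa\xi))\rceil+1$ times:
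   - Let $S$ be the output of $\mathcal A$ for $f(H\cup\cdot)$ on $U$, with constraints $w_i(S)\le1+\xi$.
   - Assign each element of $S$ independently to one of $1/(2\kappa)$ uniformly random parts. For each part $S'$, record $H\cup(S\setminus S')$ if it passes the oracle.
   - Call Refine$(S)$.

A *ruler* $R$ is a set whose elements carry times in $(0,1]$. Let $R(u)$ be its elements of time at most $u$. The operation Land$(Z,R)$ adds the elements of $R$ to $Z$ in order of time, and stops just before the first one that would make the set infeasible. To *guess* is to choose uniformly from a set of constant size. If a step cannot be carried out, the trial ends.

**Algorithm 2** Refine$(S)$

1. Cut $S$ into consecutive feasible blocks, starting a new block when the next element does not fit. Let $X$ be the union of the first $3d$ blocks, or $S$ if there are fewer.
2. Guess $A\subseteq[d]$, and guess a multiple $\theta$ of $s_0/(3d)$ in $[0,1-\kappa/2]$. Define the pool
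$$P=\{j\in X\setminus\textstyle\bigcup_lL_l:\ w_l(j)\le\Gamma\sigma_l\text{ for all }l\in A\}.$$
3. Independently give each $j\in X$ at most one label: "base" with probability $\theta$, and each of $0,\dots,d-1,-,+$ with probability $\pi$. Let $B$ be the base elements. Let the ruler $R_p$ be the elements of $P$ with label $p$, with independent times uniform on $\{1/n,\dots,n/n\}$.
4. Set $Z\leftarrow$ Land$(B\cup E\cup R_-(\delta),R_0)$.
5. For $p=1,\dots,d-1$: guess $J\subseteq E$, and if $J\ne\emptyset$ set $Z\leftarrow$ Land$(Z\setminus J,R_p)$.
6. Guess $i\in[d]$ and $r_i\in\mathcal R$. Set $L_i\leftarrow R_-(\delta)\cup R_+(\delta)$. Define the two *sides* $U^-=U\setminus(Z\cup L_i)$ and $U^+=(U\cap Z)\setminus L_i$. For every set $Y$ of at most $t$ elements from one side, compute
$$u(Y)=\begin{cases}\inf\{u\in[0,\delta]:(Z\setminus R_-(u))\cup Y\text{ is feasible}\},&Y\subseteq U^-,\\ \sup\{u\in[0,\delta]:(Z\setminus Y)\cup R_+(u)\text{ is feasible}\},&\emptyset\ne Y\subseteq U^+.\end{cases}$$
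7. Let $\zeta=12C\Gamma\sigma_i$. By linear programming, find $z\ge0$ such that $|r_iu(Y)-z(Y)|\le2\omega z(Y)+\zeta$ for all these $Y$.
8. Set $w_i(j)\leftarrow\min\{\eta,\max\{0,\lambda z(j)-2\zeta/t\}\}$ on the two sides, $w_i\leftarrow0$ on $L_i$, and $\sigma_i\leftarrow\sigma_i/2$.

*Proof sketch.* The estimates are essentially lower bounds, so most of OPT stays feasible for $\mathcal A$. If its output is nearly feasible for the true costs, we are done. Otherwise the excess comes from elements below the current resolution, and these form the rulers. Steps 4 and 5 reach a set at which the oracle behaves like a single constraint $i$. Steps 6 to 8 measure bundles of $t$ elements and divide the additive error by $t$, which halves $\sigma_i$. There are $O(\log n)$ halvings, and each succeeds with constant probability. Hence a trial succeeds with probability $n^{-O(1)}$. The full proof is in Appendices B and C. ☐

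### 3.2 Instantiations

**Corollary 3.1.1.** *For fixed $d$ and $\varepsilon$, the ratios in Table 1 are achievable in randomized polynomial time with one feasibility oracle.*

*Proof.* For rows 1, 2 and 4, take $\mathcal A$ from Frieze and Clarke (1984), Kulik et al. (2013), and Chen et al. (2026, Theorem 4). These achieve the stated ratios for any fixed number of known knapsacks. For row 3, use the combination described by Cheng and Tang (2026, Section 5). Measured continuous greedy attains $m(1-1/e)+(1-m)/e-o(1)$ over any solvable down-closed polytope (Mualem and Feldman, 2022). For a fixed number of knapsacks with sufficiently small costs, rounding loses an arbitrarily small fraction (Chekuri et al., 2014). ☐

### 3.3 Inapproximability Results

**Theorem 3.2.** *Fix integers $\ell>\tau\ge2$ and $\varepsilon>0$. Consider either (a) $d=1$ and $\mu=1-1/\tau$, or (b) $d=\binom\ell\tau$ and $\mu=\tau/\ell$. Let a randomized algorithm make $o(n^{\tau+1})$ feasibility queries and polynomially many value queries. For large $n$, its ratio is at most $\mu+\varepsilon$ for $f(S)=|S|$, and at most $1-e^{-\mu}+\varepsilon$ for monotone submodular $f$. This holds even if all costs are at most an arbitrarily small fixed fraction of the budget.*

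*Proof sketch.* We plant a large feasible set. The constraints answer like a cardinality constraint unless a small query contains more than $\tau$ planted elements. In case (b), different constraints conceal different groups of planted elements. The full proof is in Appendix D. ☐

Case (a) extends the lower bound of Messana et al. (2024) to randomized algorithms and submodular objectives. Case (b) with $\ell=2\tau$ shows that the exponent in Theorem 3.1 must be $\Omega(\log d)$.

## 4 DISCUSSION

Under a cardinality constraint, the greedy algorithm attains $1-1/e$ for monotone objectives. Under one known knapsack, so does the algorithm of Sviridenko (2004). By Theorem 3.2, no polynomial-time algorithm does so with hidden costs. In this sense a hidden knapsack is strictly harder than a cardinality constraint. By Theorem 3.1, the gap can be made smaller than any constant.

Our algorithm is randomized, needs exact oracle answers, and queries infeasible sets. Its exponent is at least exponential in $d$, so the result is theoretical and we report no experiments. Closing the gap to the $\Omega(\log d)$ lower bound remains open.

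## 5 CONCLUSIONS

For a fixed number of knapsack constraints, one feasibility bit per query suffices to match any known-cost guarantee up to $\varepsilon$, for every monotonicity ratio. Hiding the costs raises the degree of the running time, but it does not change the approximation threshold.

# Supplementary Materials

## A Useful Lemmas and Parameters

**Lemma A.1 (small elements).** *Fix a feasible seed $H$ and an integer $N\ge2$. Call $j\notin H$ small if $a_i(j)\le1/N$ for all $i$. There is a set $I$ with $|I|\le dN$ such that an element $j\notin H\cup I$ is small if and only if all subsets of $I\cup\{j\}$ of size at most $N$ are feasible.*

*Proof.* Among the sets that contain all small elements and whose subsets of size at most $N$ are all feasible, let $W$ be maximal. Let $I$ contain, for each $i$, the $N$ elements of $W$ with largest $a_i$, or all of $W$ if $|W|\le N$. These $N$ costs sum to at most 1, so every element of $W\setminus I$ is small. Every element of $W\setminus I$ also passes the test.

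If $j\notin W$, then $j$ is not small. By maximality, $j$ and at most $N-1$ elements of $W$ violate some constraint $i$. Replacing those elements by the ones with largest $a_i$ shows that $j$ fails the test. ☐

**Lemma A.2 (rulers are nearly linear).** *For $\beta,\varphi\in(0,1)$ there is $C\ge1$ with the following property. Take at most $n$ elements with weights $x_j\in[0,G]$. Each independently joins $R$ with probability $\pi$ and receives a uniform time in $\{1/n,\dots,n/n\}$. Let $\rho=\pi\sum_jx_j$. With probability at least $1-\varphi$,*
$$|x(R(u))-\rho u|\le\beta\rho u+CG\qquad\text{for all }u\in[0,1].$$

*Proof.* Assume $G>0$. The mean of $x(R(u))$ is within $\rho/n\le G$ of $\rho u$, and its variance is at most $\rho uG$. Let $b=\beta/4$, $C_0=2/(b^3\varphi)$ and $C=5C_0/\varphi$. If $\rho<C_0G$, Markov's inequality at $u=1$ suffices.

Otherwise consider the points $u_k=(1+b)^{-k}$, $k\ge0$, with $\rho u_k\ge C_0G$. By Chebyshev's inequality, $|x(R(u_k))-\rho u_k|\le b\rho u_k+G$ at all of them, except with probability at most $\sum_kG/(b^2\rho u_k)\le\varphi$. Monotonicity in $u$ gives the claim between consecutive points. Below the last point, both $x(R(u))$ and $\rho u$ lie in $[0,5C_0G]$. ☐

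**Parameters.** Define, in this order,
$$\kappa=\frac1{2\lceil3/\varepsilon\rceil},\quad\xi=\frac\kappa{32},\quad\omega=\frac\xi8,\quad\beta=\frac\omega{12},\quad\lambda=\frac{1-2\omega}{1+2\omega},\quad\Gamma=\frac{24d^2}{\kappa\xi}.$$
Let $C$ be an integer given by Lemma A.2 for accuracy $\beta/2$ and $\varphi=1/(4d(d+2))$. Let $t=\lceil96C\Gamma\rceil$. For $p=d,\dots,1$, set
$$K_p=3C+\sum_{p<p'\le d}(T_{p'}+2C),\qquad T_p=\lceil10tK_p/\omega\rceil.$$
Next, for $0\le h\le d$, set
$$\pi=\frac\kappa{4(d+2)},\quad\rho_*=\frac{\pi\kappa}8,\quad\Lambda=\frac{200d}{\rho_*},\quad s_h=\frac{\rho_*}8\Lambda^{h-d},\quad\delta=\frac{s_0}{100d}.$$
Let $\mathcal R$ be the set of numbers $(\rho_*/100)(1+\beta/2)^h$, for integers $h\ge0$, that are at most $6d$.

Finally, let $\eta=1/N$ for a sufficiently large integer $N$. The constants hidden in $O(\eta)$ depend only on the earlier parameters. We take $\eta$ small enough that each such term is below the positive constant with which it is compared, and that $\mathcal A$ applies.

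**Tie breakers.** Let $U_1$ be the small elements outside $H\cup I$. For $p=1,\dots,d$, obtain $U_{p+1}$ from $U_p$ as follows. For each ordered pair $i\ne l$ and each $r,r'\in\mathcal R$, delete the $T_p$ elements with largest $a_l$ from
$$\{j\in U_p:\ a_l(j)/r>(1+\omega)\,a_i(j)/r'\},$$
or all of them if there are fewer. The correct choice is $U=U_{d+1}$ and $E=U_1\setminus U$. The size of $E$ is at most $E_{\max}=d^2|\mathcal R|^2\sum_pT_p$, which does not depend on $\eta$.

## B Analysis of Refine

Assume that $H,U,E$ are correct. We maintain the following invariant.

**Invariant.** For each $i$, we have $0\le w_i\le\eta$, $w_i=0$ on $L_i$, and $a_l(L_i)\le s_0/8$ for all $l$. Moreover, there is a set $F_i$, unknown to the algorithm, with $|F_i|\le4t$ and
$$(1-\xi)a_i(j)-\sigma_i\le w_i(j)\le a_i(j)\qquad(j\in U\setminus(L_i\cup F_i)).\tag1$$
It holds initially because $a_i\le\eta=\sigma_i$ on $U$.

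**Theorem B.1.** *Suppose the invariant holds, $w_l(S)\le1+\xi$ for all $l$, and $\max_la_l(S)>1+\kappa$. With probability at least a positive constant, Refine$(S)$ preserves the invariant and halves some $\sigma_i$ that was at least $\kappa\xi/(4n)$.*

The proof occupies the rest of this appendix. There are constantly many guesses, each from a set of constant size. It therefore suffices to exhibit correct guesses on an event of constant probability.

### B.1 The Pool

Every block except the last has cost more than $1-\eta$ in some constraint. So either $X=S$, or three blocks of $X$ share such a constraint and $\max_la_l(X)\ge2$. Let $F=\bigcup_lF_l$, $X^*=X\setminus F$, $P^*=P\setminus F$ and $\gamma=\max_la_l(X^*)$. Since $F$ has cost $O(\eta)$,
$$1+7\kappa/8\le\gamma\le3d.$$

One of the $d$ numbers $1-a_l(X^*)/\gamma$ is zero. Hence some interval $(s_h,s_{h+1}]$ with $0\le h<d$ contains none of them. Put $s=s_h$. The correct guesses in Step 2 are
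$$A=\{l:a_l(X^*)\ge(1-s)\gamma\},\qquad\theta\gamma\in[1-3s,1-2s].$$
Such a $\theta$ is available, since the allowed interval has length at least $s_0/(3d)$ and $1/\gamma\le1-\kappa/2$. For $l\in A$ we have $a_l(X^*)\ge1+\kappa/2$. For $l\notin A$ we have $a_l(X^*)<(1-\Lambda s)\gamma$.

**Lemma B.2.** *Let $k\in A$ minimize $\sigma_k$. Then $\sigma_k\ge\kappa\xi/(4n)$ and $a_k(P^*)\ge\kappa/8$. Also, $a_l(j)\le3\Gamma\sigma_l$ for all $l\in A$ and $j\in P^*$.*

*Proof.* Call $j\in X^*\setminus\bigcup_lL_l$ *light* if $a_k(j)<\sigma_k/\xi$, and *heavy* otherwise. By (1), heavy elements satisfy $w_k\ge(1-2\xi)a_k$. Their total $a_k$-cost is thus at most $(1+\xi)/(1-2\xi)\le1+\kappa/8$. The sets $L_l$ contribute at most $ds_0/8\le\kappa/8$. So the light elements have $a_k$-cost at least $\kappa/4$, which gives $n\sigma_k/\xi\ge\kappa/4$.

A light element outside $P$ has some $l\in A$ with
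$$a_l(j)\ge w_l(j)>\Gamma\sigma_l\ge\Gamma\sigma_k>\Gamma\xi\,a_k(j).$$
These elements have total $a_k$-cost at most $\sum_la_l(X)/(\Gamma\xi)\le3d^2/(\Gamma\xi)=\kappa/8$. Hence $a_k(P^*)\ge\kappa/8$. Finally, (1) gives $a_l(j)\le(\Gamma+1)\sigma_l/(1-\xi)\le3\Gamma\sigma_l$ on $P^*$. ☐

### B.2 The First Landing

Each element is unlabeled with probability at least $\kappa/4$. We condition on all of $F\cap X$ being unlabeled. This has probability at least $(\kappa/4)^{4td}$ and does not affect the other elements.

Let $\rho_l=\pi a_l(P^*)\le3d$ and $G_l=\max_{j\in P^*}a_l(j)\le\eta$. Lemma B.2 gives $\rho_k\ge\rho_*$. By Lemma A.2 and Chebyshev's inequality, with probability at least $1/2$, the following hold for all constraints $l$, all rulers $R_p$ and all $u\in[0,1]$:
$$|a_l(R_p(u))-\rho_lu|\le\tfrac\beta2\rho_lu+CG_l,\qquad|a_l(B)-\theta a_l(X^*)|\le s/4.\tag2$$
Assume (2) from now on. It gives
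$$a_l(R_-(\delta)\cup R_+(\delta))\le12d\delta+O(\eta)\le s_0/8.\tag3$$
Thus $E\cup R_-(\delta)$ has cost at most $s/4$ in every constraint. The set $B\cup E\cup R_-(\delta)$ therefore leaves unused budget in $[s,5s]$ for $l\in A$, and at least $\Lambda s/2$ for $l\notin A$.

Let $A_1=\{l\in A:\rho_l\ge\rho_*/100\}$ and $u_0=6s/\rho_*\le1$. By (2), the set $R_0(u_0)$ has:

- cost more than $5s$ in constraint $k$;
- cost at most $s/4$ in each $l\in A\setminus A_1$;
- cost at most $\Lambda s/4$ in each $l\notin A$.

So Step 4 stops at an element that would violate a constraint of $A_1$. Every constraint outside $A_1$ keeps unused budget at least $s/2$.

For $l\in A_1$, choose $r_l\in\mathcal R$ with $\rho_l\le r_l\le(1+\beta/2)\rho_l$. We rescale these constraints so that all rulers advance at unit speed:
$$v_l=a_l/r_l,\qquad g_l=G_l/r_l,\qquad\operatorname{slack}_l=(1-a_l(Z))/r_l.$$
Then (2) becomes
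$$|v_l(R_p(u))-u|\le\beta u+Cg_l\qquad(l\in A_1).\tag4$$
After Step 4, some $l\in A_1$ has $\operatorname{slack}_l<g_l$.

### B.3 Tie Breaking

**Lemma B.3.** *There are guesses in Step 5 and an index $i\in A_1$ such that the final set $Z$ is feasible and has the following properties.*

1. *$\operatorname{slack}_i<g_i$.*
2. *Every constraint outside $A_1$ has unused budget at least $s/4$.*
3. *For each $l\in A_1$ there is $\Delta^{(l)}\ge0$ with $\Delta^{(l)}+Cg_l\le\operatorname{slack}_l+3Cg_i$ such that, for all $Y\subseteq U$ with $|Y|\le t$,*
$$v_l(Y)\le(1+\omega)v_i(Y)+\Delta^{(l)},\qquad v_i(Y)\le(1+\omega)v_l(Y)+\Delta^{(l)}.$$

*Proof.* We construct sets $A_1\supset A_2\supset\cdots$, dropping one constraint at each stage. At the start of stage $p$, some $l\in A_p$ has $\operatorname{slack}_l<g_l$.

Call $j$ *unbalanced on $A_p$* if $\max_{l\in A_p}v_l(j)>(1+\omega)\min_{l\in A_p}v_l(j)$. Let $D_p$ be the largest value of $\max_{l\in A_p}v_l(j)$ over unbalanced $j\in U_{p+1}$, or $0$ if there is none. Put $\Delta_p=tD_p$ and $\bar g_p=\min_{l\in A_p}g_l$. A pool element is either balanced or has all these values at most $D_p$. Therefore
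$$g_l\le2\max\{\bar g_p,\Delta_p\}\qquad(l\in A_p).\tag5$$
If $\Delta_p\le\bar g_p$, we stop, and all remaining guesses are $J=\emptyset$. This happens at the latest when $|A_p|=1$.

Otherwise $g_l\le2\Delta_p$ on $A_p$. Choose $j\in U_{p+1}$ and $x,y\in A_p$ with $v_y(j)=D_p>(1+\omega)v_x(j)$. We will drop a constraint whose slack is at least $K_p\Delta_p$.

*Case 1: $\operatorname{slack}_x\ge K_p\Delta_p$.* Drop $x$ and guess $J=\emptyset$. Since $K_p>2$, the constraint with $\operatorname{slack}_l<g_l$ is not $x$, and it remains.

*Case 2: $\operatorname{slack}_x<K_p\Delta_p$.* By the construction of $E$, the layer $U_p\setminus U_{p+1}$ contains $T_p$ elements with $v_y\ge D_p$ and $v_y>(1+\omega)v_x$. Earlier stages used other layers, so these elements are still in $Z$. Let $J$ consist of them, and put $Q=v_y(J)$. Then $Q\ge T_pD_p\ge10K_p\Delta_p/\omega$. After $J$ is removed,
$$\operatorname{slack}_y\ge Q,\qquad\operatorname{slack}_x<K_p\Delta_p+Q/(1+\omega).$$
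Define
$$u^*=\frac{(K_p+2C)\Delta_p+Q/(1+\omega)}{1-\beta}.$$
Using $\beta=\omega/12$ and $K_p\ge3C$, we get
$$(1+\beta)u^*+2C\Delta_p\le(1-\omega/2)Q+4K_p\Delta_p\le Q-K_p\Delta_p.\tag6$$
In particular, $u^*\le Q=O(\eta)$. By (4), $v_x(R_p(u^*))>\operatorname{slack}_x$, so the landing stops at an element of $R_p(u^*)$.

We check what happens even if all of $R_p(u^*)$ is added.

- By (4) and (6), constraint $y$ keeps slack at least $K_p\Delta_p$.
- Constraints outside $A_1$ lose only $O(\eta)$, by (2).
- Consider a constraint dropped at an earlier stage $p'$. The elements of $J$ lie in $U_{p'+1}$ and are unbalanced on $A_{p'}$, so $Q\le T_pD_{p'}$. By (4), (5) and (6), this constraint loses at most $Q+2C\Delta_{p'}\le(T_p+2C)\Delta_{p'}$. By the definition of $K_{p'}$, its slack stays at least $3C\Delta_{p'}$ through all later stages.

Hence the landing is stopped by a constraint $l\in A_p\setminus\{y\}$, which then has $\operatorname{slack}_l<g_l$. We drop $y$.

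Suppose the process stops at stage $p$. Choose $i\in A_p$ with $\operatorname{slack}_i<g_i$. Properties 1 and 2 hold. For $l\in A_p$, take $\Delta^{(l)}=\Delta_p$. Then $\Delta^{(l)}\le g_i$, and $g_l\le2g_i$ by (5). For $l$ dropped at stage $p'$, take $\Delta^{(l)}=\Delta_{p'}$. Then $\Delta^{(l)}+Cg_l\le3C\Delta_{p'}\le\operatorname{slack}_l$.

In both cases $i$ and $l$ belong to the set that defines $\Delta^{(l)}$. Elements of $Y$ that are balanced on this set satisfy the two inequalities of property 3 without the additive term. Each of the others has $v_i,v_l\le\Delta^{(l)}/t$. Summing over $Y$ proves property 3. ☐

### B.4 Measurement

The correct guesses in Step 6 are this $i$ and its $r_i$.

**Lemma B.4.** *Every set $Y$ in Step 6 satisfies $|r_iu(Y)-a_i(Y)|\le2\omega a_i(Y)+\zeta$.*

*Proof.* Write $y=v_i(Y)$ and $g=g_i$. Both are $O(\eta)$, so the test values of $u$ chosen below are at most $\delta$. Constraints outside $A_1$ are never violated in Step 6, by property 2, (3) and $a_l(Y)\le t\eta$.

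Let $Y\subseteq U^-$. If $(Z\setminus R_-(u))\cup Y$ is feasible, then property 1 and (4) give $y\le g+(1+\beta)u+Cg$. Conversely, take $u=((1+\omega)y+3Cg)/(1-\beta)$. For every $l\in A_1$, property 3 and (4) give
$$\operatorname{slack}_l+v_l(R_-(u))\ge\operatorname{slack}_l-Cg_l+3Cg+(1+\omega)y\ge v_l(Y).$$
So the set is feasible at this $u$.

Let $Y\subseteq U^+$. If $(Z\setminus Y)\cup R_+(u)$ is feasible, then $(1-\beta)u-Cg\le g+y$. Conversely, take $u=(y/(1+\omega)-3Cg)/(1+\beta)$. If this number is negative, it is trivially a lower bound on $u(Y)$. Otherwise, for every $l\in A_1$,
$$v_l(R_+(u))\le v_l(Y)+\Delta^{(l)}-3Cg+Cg_l\le v_l(Y)+\operatorname{slack}_l.$$
So the set is feasible at this $u$.

In both cases $|u(Y)-y|\le2\omega y+4Cg$. Multiply by $r_i$ and use $G_i\le3\Gamma\sigma_i$ from Lemma B.2. ☐

*Proof of Theorem B.1.* By Lemma B.4, $z=a_i$ satisfies the linear program in Step 7. Hence a solution exists, and any solution satisfies
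$$\lambda z(Y)\le a_i(Y)+2\zeta,\qquad\lambda a_i(Y)\le z(Y)+2\zeta$$
for all tested $Y$. On each side, fewer than $t$ elements can have $\lambda z(j)>a_i(j)+2\zeta/t$, since $t$ of them would contradict the first inequality. Likewise, fewer than $t$ can have $\lambda a_i(j)>z(j)+2\zeta/t$. Let the new $F_i$ consist of these at most $4t$ elements.

Every other $j\in U\setminus L_i$ satisfies
$$\lambda^2a_i(j)-4\zeta/t\le w_i(j)\le a_i(j).$$
Here $\lambda^2\ge1-\xi$, and $4\zeta/t$ is at most half the old $\sigma_i$. So (1) holds at the new resolution, and (3) gives the bound on $L_i$. Finally, $i\in A$, so Lemma B.2 shows that the old $\sigma_i$ was at least $\kappa\xi/(4n)$. ☐

## C Proof of Theorem 3.1

We may assume $\alpha>\varepsilon$. We use the partial enumeration of Sviridenko (2004) and Kulik et al. (2013). Let $q=\lceil(2dN+E_{\max})/\kappa\rceil$. The algorithm tries all feasible $H$ with $|H|\le q$, all $I$ with $|I|\le dN$, and all $E$ with $|E|\le E_{\max}$. For each choice it records $H$, computes $U_1$ by the test in Lemma A.1, sets $U=U_1\setminus E$, and runs polynomially many trials. It returns the best recorded set, which is always feasible.

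If $|\mathrm{OPT}|\le q$, then OPT is recorded. Otherwise order OPT greedily by marginal gain, and let $H$ be its first $q$ elements. These gains are non-increasing and $f(H)\le f(\mathrm{OPT})$. So every $j\in\mathrm{OPT}\setminus H$ has $f(j\mid H)\le f(\mathrm{OPT})/q$.

Take the correct $I$ and $E$ for this $H$, and let $O=\mathrm{OPT}\cap U$. At most $dN$ elements of $\mathrm{OPT}\setminus H$ are not small, and at most $dN+E_{\max}$ lie in $I\cup E$. By submodularity,
$$f(H\cup O)\ge(1-\kappa)f(\mathrm{OPT}).$$

Consider a round in which the invariant holds. Then $w_i(O)\le a_i(O)+4t\eta\le1+\xi$, so $O$ is feasible for the instance given to $\mathcal A$. The value of the output $S$ never exceeds the optimum of that instance. Hence, with probability at least $\kappa$,
$$f(H\cup S)\ge(\alpha-\kappa)f(H\cup O).$$
Condition on this event.

*Case 1: $\max_la_l(S)\le1+\kappa$.* For each random part $S'$, the cost $a_l(S\setminus S')$ has mean at most $(1-2\kappa)(1+\kappa)\le1-\kappa$ and variance $O(\eta)$. With probability at least $1/2$, all the sets $H\cup(S\setminus S')$ are feasible. By submodularity, the losses from deleting the individual parts sum to at most $f(H\cup S)-f(H)$. So the best of these sets has value at least $(1-2\kappa)f(H\cup S)\ge(\alpha-4\kappa)f(\mathrm{OPT})$.

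*Case 2: $\max_la_l(S)>1+\kappa$.* By Theorem B.1, with constant probability the invariant is preserved and some $\sigma_i\ge\kappa\xi/(4n)$ is halved.

Each $\sigma_i$ can be halved in this way at most $\log_2(4n/(\kappa\xi))$ times. So if every round succeeds until Case 1 occurs, then Case 1 occurs before the trial ends. Each round succeeds with at least a constant probability, given the earlier successes, and there are $O(\log n)$ rounds. Thus a trial records a set of value at least $(\alpha-4\kappa)f(\mathrm{OPT})$ with probability $n^{-O(1)}$. Polynomially many trials reduce the failure probability to $\kappa$. The expected ratio is at least $\alpha-5\kappa\ge\alpha-\varepsilon$.

Each round makes one call to $\mathcal A$, uses $n^{t+O(1)}$ feasibility queries, and solves a linear program with $O(n^t)$ constraints whose coefficients have $O(\log n)$ bits. The total running time is $n^{O_{d,\varepsilon}(1)}$. ☐

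## D Proof of Theorem 3.2

Notation in this appendix is local. Let $K$ be a large constant divisible by $\tau\ell$, and let $A$ be a uniformly random $K$-subset of $V$. We describe the constraints with a budget $k$, which can be rescaled to 1. Every element outside $A$ has cost 1 in every constraint.

- In case (a), let $k=(1-1/\tau)K+1$. Each element of $A$ has cost $k/K$.
- In case (b), let $k=\tau K/\ell$, and split $A$ into $\ell$ equal parts. For each choice of $\tau$ parts there is one constraint. It charges 1 on those parts and 0 on the rest of $A$.

In both cases $A$ is feasible and all costs are at most 1. Sets of size at most $k$ are feasible, and sets of size more than $k+K$ are infeasible.

A set $S$ with $|S|>k$ and $|S\cap A|\le\tau$ is also infeasible. In case (a), its cost is at least $|S|-\tau(1-k/K)>|S|-1$. In case (b), some constraint charges 1 for each of its elements.

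So the oracle agrees with the constraint $|S|\le k$ unless $|S|\le k+K$ and $|S\cap A|>\tau$. For a fixed $S$, this has probability $O(n^{-\tau-1})$.

For the submodular bound, suppose the algorithm makes $O(n^b)$ value queries, where $b$ is an integer. We use an objective in the style of Nemhauser and Wolsey (1978). Put $K'=K-b$, $x=1-1/K'$ and $u(S)=\max\{0,|S\cap A|-b\}$. For a small constant $\varepsilon'>0$, define
$$f_A(S)=\min\Big\{1-\varepsilon',\ 1-\Big(1-\frac{u(S)}{K'}\Big)x^{|S|-u(S)}\Big\},\qquad f_0(S)=\min\{1-\varepsilon',\ 1-x^{|S|}\}.$$
Before truncation, the marginal gain of an element of $A$ is $x^{|S|-u(S)}/K'$. For other elements it is multiplied by $1-u(S)/K'$. Both $u(S)$ and $|S|-u(S)$ are non-decreasing in $S$, so these gains are non-negative and non-increasing. Truncation preserves monotone submodularity, and $f_A(A)=1-\varepsilon'$.

Bernoulli's inequality gives $f_A\ge f_0$. The two functions therefore agree on all sets larger than a constant, where both equal $1-\varepsilon'$. They also agree when $|S\cap A|\le b$. So a fixed value query distinguishes them with probability $O(n^{-b-1})$.

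Fix the random bits of the algorithm and run it on $f_0$ with the constraint $|S|\le k$. Count its output as one more query of each kind. These queries do not depend on $A$. By a union bound, with probability $1-o(1)$ the run on the planted instance is identical. Its output is then either infeasible or has size at most $k$ and value at most $1-x^k$.

The ratio is thus at most $(1-x^k)/(1-\varepsilon')+o(1)$. For $f(S)=|S|$, the same argument gives $k/K+o(1)$. As $K\to\infty$, we have $k/K\to\mu$ and $x^k\to e^{-\mu}$, and each cost is at most a $1/k$ fraction of the budget. Taking $K$ large and $\varepsilon'$ small completes the proof. ☐
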